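# Globally Convergent Power and Current Sharing for Boost Converters in DC Microgrids with Monotone Loads

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies load sharing among boost converters, described by their nonlinear lossless averaged model, in a meshed DC microgrid with unknown resistive-inductive lines and unknown loads. Two distributed controllers are proposed. Each measures only the local inductor current, keeps the duty cycle in a prescribed subinterval of $[0,1)$, and is tuned by explicit inequalities containing no line or load parameter. Suppose that the load currents are nondecreasing in the voltage (at least one strictly) and that the desired steady state respects the converter ratings. Then the microgrid converges to that state from every electrical initial condition. In the limit, a weighted mean of the converter voltages equals the nominal value, every converter voltage lies within given limits, and sharing is exact among the converters not at a limit. The first controller shares power among generating converters, provided that the common share exceeds an arbitrarily small design threshold. The second shares current in both directions of power flow, provided that each converter knows its own inductance. For 'ZIP' loads with positive incremental conductance at the steady state, an explicit region of attraction is obtained.

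## I. INTRODUCTION

The Distributed Generation Units (DGUs) of a DC microgrid have two tasks. They must keep the voltage close to its nominal value, and they must divide the demand in proportion to their ratings. The second task determines the voltage differences between the DGUs. Since these differences depend on unknown lines and loads, no DGU knows in advance the voltage at which it has to operate.

For a buck converter this is a mild difficulty, because the converter acts as a voltage source behind a linear filter. A *boost* converter is bilinear, its duty cycle is bounded, and its output voltage is non-minimum phase when it delivers power. Moreover, its usual passive output depends on the equilibrium voltage and current, which are both unknown here.

Cucuzzella, Lazzari, Kawano, Kosaraju and Scherpen [1] locally stabilize a network of boost converters at *given* voltages. They point to a higher control level that would move these voltages in order to share power, but they do not analyze it. In this paper we design both levels together and prove global convergence of the complete loop for monotone loads, under the operating conditions listed below.

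### A. Literature Review and Main Contributions

Current sharing with average voltage regulation is well understood for buck converters and controllable voltage sources [2]–[5]. For sources of this kind, [6] combines sharing with voltage containment and gives large-signal guarantees. Power sharing is a nonlinear objective even for ideal sources. The algorithm of [7] achieves it locally in resistive networks while preserving a weighted geometric mean of the voltages.

For boost converters, the designs in [1], [8]–[12] address regulation to a set-point or droop operation, rather than exact sharing over unknown lines. In [13], sharing is obtained by a linear robust design for converters feeding a common DC link. We know of no earlier global result on exact sharing in a meshed network of nonlinear boost converters.

The contributions are the following. The first three assume nondecreasing loads, at least one of them strictly increasing, and a desired steady state within the ratings.

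1) *Power sharing:* Theorem 1 gives global convergence when the DGUs generate at steady state and their common share is at least a chosen $\varepsilon>0$. The communication weights are arbitrary. Each DGU only has to choose one gain above a local threshold, for which an upper bound on its inductance is enough.

2) *Current sharing:* Theorem 2 gives global convergence in both charging and discharging operation, when each DGU knows its inductance.

3) *Constraints and robustness:* The duty cycle limits hold at all times and the voltage limits hold at steady state. Exact sharing need not be feasible within these limits. The tuning does not depend on the lines, the loads or the capacitors, so no time-scale separation from the network is assumed.

4) *ZIP loads:* Under the load condition of [1], Corollary 1 gives asymptotic stability with an explicit region of attraction.

Several ingredients are known. The shifted energy function is from [8]. The consensus integrator, with its conserved arithmetic or geometric mean, is from [2]–[4] and [7]. We also use Lur'e–Popov integrals [14], and saturation is handled in the spirit of the conditioning technique [15]. The main step is to isolate the single term by which a boost converter fails to behave like a voltage source (Lemma 2), and to control this term without knowing the equilibrium.

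### B. Outline

Section II gives the model and Section III the control objectives. The controllers are designed and analyzed in Section IV. Section V contains a tuning example and examines the assumptions, and Section VI concludes.

### C. Notation

A bar denotes a steady state value, and $\tilde x=x-\bar x$. The vector of all ones is $\mathbf 1$, and $A^+$ is the pseudoinverse of $A$. The projection of a real number onto $[a,b]$ is $\operatorname{sat}_{[a,b]}$. In computations concerning a single DGU, we often drop its index.

## II. DC MICROGRID MODEL

The network is a connected graph with node set $\mathcal V$ and incidence matrix $D$. The nodes in $\mathcal V_s\subseteq\mathcal V$, with $|\mathcal V_s|\ge2$, are DGUs. The other nodes are load buses. We use the averaged model of [1], extended with these buses:

$$
\begin{aligned}
L_{si}\dot I_{si}&=V_{si}-(1-u_i)V_i, && i\in\mathcal V_s,\\
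C_i\dot V_i&=(1-u_i)I_{si}-I_{li}(V_i)+(DI)_i, && i\in\mathcal V,\\
L\dot I&=-D^\top V-RI .
\end{aligned}\tag{1}
$$

The term $(1-u_i)I_{si}$ is absent at load buses. Here $I_{si}$ is the inductor current, $u_i\in[0,1)$ the duty cycle, $V_{si}>0$ the constant source voltage, $V_i$ the node voltage and $I$ the vector of line currents. The constants $L_{si},C_i$ are positive, and the matrices $L,R$ are diagonal and positive definite. No sign restriction is placed on currents or voltages during transients.

**Assumption 1 (Monotone loads).** Every $I_{li}:\mathbb R\to\mathbb R$ is locally Lipschitz and nondecreasing, and at least one is strictly increasing.

This covers the constant impedance and constant current ('ZI') loads of [1], as well as unloaded nodes. Constant power components are added in Section IV-C.

Let $V_d>0$ be the nominal voltage and $w_i>0$ the rated power of DGU $i$. We introduce the per-unit variables

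$$
v_i=\frac{V_i}{V_d},\qquad \nu_i=\frac{V_{si}}{(1-u_i)V_d},\qquad p_i=\frac{V_{si}I_{si}}{w_i},\qquad j_i=\frac{p_i}{\nu_i}.
$$

Thus $p_i$ is the source power and $j_i=(1-u_i)I_{si}V_d/w_i$ is the output current. We regard $\nu_i$ as the control input. The first equation of (1) becomes

$$
T_i\dot p_i=1-\frac{v_i}{\nu_i},\qquad T_i:=\frac{L_{si}w_i}{V_{si}^2}.\tag{2}
$$

At a steady state, $\bar\nu_i=\bar v_i$ and $\bar p_i=\bar v_i\bar j_i$. From now on, sums without a range run over $\mathcal V_s$.

## III. PROBLEM FORMULATION: SHARING AND VOLTAGE REGULATION

**Assumption 2 (Voltage limits).** Limits $0<v^-<1<v^+$ are given, with $v^-V_d\ge V_{si}$ for all $i\in\mathcal V_s$.

We write $\kappa=v^+/v^-$, so that $[v^-,v^+]\subset(1/\kappa,\kappa)$. Both controllers keep $\nu_i\in[v^-,v^+]$. Consequently, at all times,

$$
0\le 1-\frac{V_{si}}{v^-V_d}\le u_i\le 1-\frac{V_{si}}{v^+V_d}<1.\tag{3}
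$$

Exact sharing may require voltages outside the limits, and the DGUs cannot tell beforehand whether it does. We therefore ask for a steady state and a number $\bar\lambda$, the *common share*, such that

$$
\bar v_i\in[v^-,v^+],\qquad \sum w_i\psi(\bar v_i)=\sum w_i\psi(1),\tag{4a}
$$

$$
(\bar y_i-\bar\lambda)(v-\bar v_i)\ge0\quad\text{for all }v\in[v^-,v^+],\ i\in\mathcal V_s.\tag{4b}
$$

The shared quantity $\bar y_i$ and the increasing function $\psi$ depend on the objective.

**Objective 1 (Power sharing).** Converge to a steady state satisfying (4) with $\bar y_i=\bar p_i$ and $\psi(v)=\ln v$.

**Objective 2 (Current sharing).** Converge to a steady state satisfying (4) with $\bar y_i=\bar j_i$ and $\psi(v)=v$.

By (4b), a DGU supplies less than the common share only if it is at the upper voltage limit, and more only if it is at the lower one. By (4a), the DGUs cannot all be at the same limit. Hence

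$$
\min_i\bar y_i\le\bar\lambda\le\max_i\bar y_i.\tag{5}
$$

We call the steady state *regular* if at least one DGU has $v^-<\bar v_i<v^+$. In that case $\bar\lambda$ is unique.

**Assumption 3 (Available information).** DGU $i$ measures $I_{si}$ and knows $V_{si}$, $w_i$, $V_d$ and $v^\pm$. The DGUs communicate over a connected undirected graph with weights $a_{im}=a_{mi}\ge0$ and Laplacian $\mathcal L$.

We write $\mu_i=\sum_m a_{im}/w_i$ for the normalized degree of DGU $i$. The next lemma shows that the objectives are well posed.

**Lemma 1 (Existence of a unique desired steady state).** *Let Assumptions 1 and 2 hold. Exactly one steady state satisfies (4) for Objective 2. If $I_{li}(V_d)\ge0$ for all $i\in\mathcal V$, then exactly one steady state satisfies (4) for Objective 1, and it has $\bar p_i\ge0$ for all $i\in\mathcal V_s$.*

*Proof.* Let $Y=DR^{-1}D^\top$. A steady state is determined by its voltages, through $\bar I=-R^{-1}D^\top\bar V$ and

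$$
(Y\bar V)_i+I_{li}(\bar V_i)=\begin{cases}w_i\bar j_i/V_d,& i\in\mathcal V_s,\\ 0,& i\notin\mathcal V_s.\end{cases}\tag{6}
$$

*Existence.* The load bus block of $Y$ is positive definite. Thus the load bus equations are strongly monotone in the load bus voltages, and they determine these voltages as continuous functions of the DGU voltages. Therefore $\bar y$ is a continuous function of $x=(\psi(\bar v_i))_i$ on the nonempty compact polytope $K$ defined by (4a).

The Hartman–Stampacchia theorem [16] states that, for a continuous vector field $f$ on a nonempty compact convex set $K$, some $\bar x\in K$ satisfies $f(\bar x)^\top(x-\bar x)\ge0$ for all $x\in K$. Take $f_i=w_i\bar y_i$. Then $\bar x$ minimizes a linear function over $K$, and the optimality conditions of this linear program are (4b).

*Sign.* Consider Objective 1 with $I_{li}(V_d)\ge0$. By (4a), the highest DGU voltage is at least $V_d$. No load bus has a higher voltage. Otherwise, by connectedness, some load bus of maximal voltage would have a lower neighbor, and the left side of (6) would be positive there.

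Hence, by (6), every DGU with the highest voltage has $\bar p_i\ge0$. This includes all DGUs at $v^+$. A DGU with the highest voltage is not at $v^-$, so (4b) gives $\bar\lambda\ge\bar p_i\ge0$ for it. Every DGU below $v^+$ then has $\bar p_i\ge\bar\lambda\ge0$.

*Uniqueness.* Take two solutions, one of them marked by a prime. By (4),

$$
\sum w_i(\bar y_i-\bar y_i')\big(\psi(\bar v_i)-\psi(\bar v_i')\big)\le0 .
$$

For $p,p'\ge0$, $v,v'>0$ and $s=\ln(v/v')$, we have

$$
(v-v')\Big(\frac pv-\frac{p'}{v'}\Big)=p(1-e^{-s})-p'(e^s-1)\le(p-p')s.\tag{7}
$$

Thus $\sum w_i(\bar v_i-\bar v_i')(\bar j_i-\bar j_i')\le0$ for both objectives. By (6), this sum equals

$$
(\bar V-\bar V')^\top Y(\bar V-\bar V')+(\bar V-\bar V')^\top\big(I_l(\bar V)-I_l(\bar V')\big).
$$

Both terms are nonnegative, so both vanish. Then $\bar V-\bar V'$ is a multiple of $\mathbf 1$ that vanishes at the strictly increasing load, and so it is zero. ∎

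In particular, under the hypotheses of Lemma 1, if exact sharing among all DGUs is compatible with (4a), then the desired steady state achieves it.

## IV. THE PROPOSED SOLUTION

We first derive an energy balance for the microgrid and one for the communication layer. Then we design two local laws that join them. Fix a steady state satisfying (4), and define

$$
S=\tfrac12\sum w_iT_i\tilde p_i^2+\tfrac12\tilde V^\top C\tilde V+\tfrac12\tilde I^\top L\tilde I,
\qquad
Q=\tilde I^\top R\tilde I+\tilde V^\top\big(I_l(V)-I_l(\bar V)\big),
$$

where $C=\operatorname{diag}(C_i)$.

**Lemma 2 (Energy balance).** *Along the solutions of (1),*

$$
\dot S=-Q+\sum w_i\big[\tilde\nu_i\tilde j_i+T_i\bar j_i\tilde\nu_i\dot p_i\big].\tag{8}
$$

*Under Assumption 1, $Q\ge0$. If moreover $Q\equiv0$ along a solution with continuous input, then $V\equiv\bar V$, $I\equiv\bar I$ and $j\equiv\bar j$.*

*Proof.* The terms containing $D$ cancel in $\dot S$. By (2), DGU $i$ contributes to $\dot S+Q$ the amount $w_i$ times

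$$
(p-\bar p)\Big(1-\frac v\nu\Big)+(v-\bar v)\Big(\frac p\nu-\bar j\Big)=\tilde\nu\Big(j-\bar j\,\frac v\nu\Big),
$$

where we used $\bar p=\bar v\bar j$. Substituting $v/\nu=1-T\dot p$ gives (8).

If $Q\equiv0$, then $\tilde I\equiv0$, and the line equations give $D^\top\tilde V\equiv0$. Also $\tilde V_i\equiv0$ at the strictly increasing load, so $\tilde V\equiv0$. The capacitor equations then give $j\equiv\bar j$. ∎

**Remark 1 (The non-minimum phase term).** The supply $\tilde\nu_i\tilde j_i$ is that of a voltage source. The second term in (8) is specific to the boost converter, whose right-half-plane zero is $1/(T_i\bar p_i)$ when $\bar p_i>0$. Its coefficient $T_i\bar j_i$ is unknown but *constant*. If $\nu_i$ is a function of $p_i$, saturated or not, this term is therefore a time derivative up to a remainder caused by the motion of the controller states. Theorem 1 dominates the remainder by the gap in (7). Current sharing has no such gap, and Theorem 2 cancels the leading part of the remainder instead.

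In both schemes, DGU $i$ transmits one signal $b_i$ and runs the integrator

$$
w_i\dot\theta_i=-\sum_m a_{im}(b_i-b_m),\qquad \sum w_i\theta_i(0)=\sum w_i\psi(1).\tag{9}
$$

The local choice $\theta_i(0)=\psi(1)$ meets the constraint. The sum $\sum w_i\theta_i$ is conserved, and the closed-loop state space is always understood to be restricted to this hyperplane. Set $\bar\theta_i=\psi(\bar v_i)$, $\tilde b_i=b_i-\bar\lambda$, $W=\operatorname{diag}(w_i)$ and

$$
S_\theta=\tfrac12(W\tilde\theta)^\top\mathcal L^+W\tilde\theta .
$$

**Lemma 3 (Communication layer).** *The function $S_\theta$ is positive definite in $\tilde\theta$ on the hyperplane, and*

$$
\dot S_\theta=-\sum w_i\tilde b_i\tilde\theta_i,\qquad
\sum w_i\tilde b_i\dot\theta_i\le-\sum\frac{w_i\dot\theta_i^2}{2\mu_i}.\tag{10}
$$

*Proof.* By (4a) and (9), $W\tilde\theta\perp\mathbf 1$. This gives positive definiteness and the first identity. Next, $\sum w_i\tilde b_i\dot\theta_i=-b^\top\mathcal Lb$. The Cauchy–Schwarz inequality gives $w_i\dot\theta_i^2/\mu_i\le\sum_m a_{im}(b_i-b_m)^2$, and the right sides add up to $2b^\top\mathcal Lb$. ∎

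### A. Power Sharing

Choose a common time constant $\tau>0$, a threshold $\varepsilon\in(0,1)$ and local gains $k_i>0$. Let $\sigma^\pm=\ln v^\pm$ and

$$
\beta_i(x,\rho)=\max\Big\{\frac{\rho-x}{k_i},\ \varepsilon\,\frac{\sigma^+-x}{\ln\kappa}\Big\}.
$$

The controller of DGU $i$ has the states $\theta_i$ and $\lambda_i$. It consists of (9) and

$$
\begin{aligned}
\rho_i&=\theta_i+k_i\lambda_i,\\
\sigma_i&=\operatorname{sat}_{[\sigma^-,\sigma^+]}\max\Big\{\rho_i-k_ip_i,\ \sigma^+-\frac{\ln\kappa}{\varepsilon}\,p_i\Big\},\\
\nu_i&=e^{\sigma_i},\qquad b_i=\beta_i(\sigma_i,\rho_i),\\
\dot\lambda_i&=\frac{b_i-\lambda_i}{\tau}+\frac{\dot\theta_i}{k_i}.
\end{aligned}\tag{11}
$$

Here $\dot\theta_i$ is computed from (9), so no measurement is differentiated. The closed loop is locally Lipschitz.

The first argument of the maximum defining $\sigma_i$ is a droop law with gain $k_i$, and $\lambda_i$ removes its steady state offset. The second argument matters only when $p_i<\varepsilon$. Without saturation, $b_i=p_i$.

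**Theorem 1 (Global power sharing).** *Let Assumptions 1–3 hold. Consider a steady state satisfying (4) for Objective 1, with $0\le\bar p_i\le1$ for all $i\in\mathcal V_s$ and $\bar\lambda\ge\varepsilon$. Let*

$$
k_i>\max\Big\{4\kappa\Big(\frac{T_i}{\tau}\Big)^2,\ 2\tau\mu_i\Big\},\qquad i\in\mathcal V_s.\tag{12}
$$

*Then every solution of (1), (9), (11) exists for all $t\ge0$, is bounded and satisfies (3), and $(I_s,V,I,u)$ converges to that steady state. If the steady state is regular, the corresponding closed-loop equilibrium is globally asymptotically stable.*

When sharing is exact, the conditions on $\bar p_i$ and $\bar\lambda$ say that the total demand, including line losses, lies between $\varepsilon\sum w_i$ and $\sum w_i$.

*Proof.* For one DGU, define

$$
s=\sigma-\bar\theta,\quad \phi=e^s-1,\quad h=e^s-1-s,\quad \delta=b-\lambda,\quad d=\sigma-\rho+kb,
$$

and let $\tilde\lambda=\lambda-\bar\lambda$.

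*Step 1: properties of the local law.* The map $\beta(\cdot,\rho)$ is strictly decreasing. The maximum in the second line of (11) is the solution $x$ of $\beta(x,\rho)=p$, and $\sigma$ is its projection onto $[\sigma^-,\sigma^+]$. Hence

$$
b\ge0,\qquad (b-p)(\sigma-x)\ge0\quad\text{for all }x\in[\sigma^-,\sigma^+].\tag{13}
$$

Also $d\ge0$. If $d>0$, the second branch of $\beta$ is active, so $b\le\varepsilon\le\bar\lambda$. Thus $d\,\tilde b\le0$ in all cases.

At $\theta=\bar\theta$ and $\lambda=\bar\lambda$ we have $\beta(\bar\theta,\rho)=\bar\lambda$. By (4b), $p=\bar p$ then gives $\sigma=\bar\theta$ and $b=\bar\lambda$. The steady state therefore extends to a closed-loop equilibrium.

*Step 2: the first term in (8).* We have $\tilde\nu\tilde j=p(1-e^{-s})-\bar p\phi$. By (13),

$$
p(1-e^{-s})\le b(1-e^{-s})\le bs .
$$

By (4b), both $(\bar p-\bar\lambda)s$ and $(\bar p-\bar\lambda)\phi$ are nonnegative. Since $\phi=s+h$, it follows that $\bar p\phi\ge\bar\lambda s+\bar ph$ and $\bar p\phi\ge\bar\lambda s+\bar\lambda h$. Averaging these two bounds gives

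$$
\tilde\nu\tilde j\le\tilde bs-\tfrac12(\bar p+\bar\lambda)h.\tag{14}
$$

*Step 3: the second term in (8).* This term equals $T\bar p\phi\dot p$. Define

$$
F(p,\rho)=\max_{\varsigma\in[\sigma^-,\sigma^+]}\int_{\bar\theta}^{\varsigma}e^{x-\bar\theta}\big(\beta(x,\rho)-p\big)\,dx .
$$

The function $F$ is Lipschitz and nonnegative. By Step 1, the maximum is attained at $\varsigma=\sigma$, so $F$ vanishes at the equilibrium.

For $t'<t$, use $\varsigma=\sigma(t)$ as a competitor at time $t'$. Since $\beta$ is $1/k$-Lipschitz in $\rho$,

$$
F(t)-F(t')\le-\phi(t)\big(p(t)-p(t')\big)+\frac{|\phi(t)|}{k}\,|\rho(t)-\rho(t')|.
$$

Thus $\dot F+\phi\dot p\le|\phi||\dot\rho|/k$ almost everywhere. As $0<1+\phi\le\kappa$, we also have

$$
h=\int_0^\phi\frac{x}{1+x}\,dx\ge\frac{\phi^2}{2\kappa}.
$$

Young's inequality and $0\le\bar p\le1$ now yield

$$
T\bar p\,(\phi\dot p+\dot F)\le\bar p\Big(\frac{\phi^2}{4\kappa}+\frac{\kappa T^2\dot\rho^2}{k^2}\Big)\le\frac{\bar p}{2}h+\frac{\kappa T^2\dot\rho^2}{k^2}.\tag{15}
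$$

*Step 4: the controller states.* We have $s=\tilde\theta-k\delta+d$ and $\tilde b=\tilde\lambda+\delta$. The last line of (11) gives

$$
\frac{d}{dt}\Big(\frac{k\tau}{2}\tilde\lambda^2\Big)=k\tilde\lambda\delta+\tau(\tilde b-\delta)\dot\theta .
$$

Together with $d\,\tilde b\le0$, this implies

$$
\tilde bs+\frac{d}{dt}\Big(\frac{k\tau}{2}\tilde\lambda^2\Big)\le\tilde b\tilde\theta+\tau\tilde b\dot\theta-k\delta^2-\tau\delta\dot\theta.\tag{16}
$$

*Step 5: the closed-loop storage function.* Let

$$
U=S+S_\theta+\sum w_i\Big(T_i\bar p_iF_i+\frac{k_i\tau}{2}\tilde\lambda_i^2\Big).\tag{17}
$$

This function is locally Lipschitz, positive definite and radially unbounded. Put $\omega=\tau\dot\theta/k$. Then $\dot\rho/k=(\delta+2\omega)/\tau$, and the first bound in (12) gives

$$
\frac{\kappa T^2\dot\rho^2}{k^2}\le\frac k4(\delta+2\omega)^2=\frac k4\delta^2+\tau\delta\dot\theta+k\omega^2 .
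$$

Combining this with (8), (10) and (14)–(16), we obtain almost everywhere

$$
\dot U\le-Q-\sum w_i\Big[\frac{\bar\lambda}{2}h_i+\frac{3k_i}{4}\delta_i^2+k_i\Big(\frac{k_i}{2\tau\mu_i}-1\Big)\omega_i^2\Big].\tag{18}
$$

All coefficients are positive, by $\bar\lambda\ge\varepsilon$ and (12). Hence the equilibrium is stable, and all solutions are bounded and exist for all $t\ge0$.

*Step 6: convergence.* The limit set of a solution is invariant, and $U$ is constant on it. The right side of (18) is continuous, so it vanishes on this set. There $h_i=0$, which means $\nu=\bar v$. Lemma 2 gives $V=\bar V$, $I=\bar I$ and $j=\bar j$, and hence $p=\bar p$. This proves the convergence of $(I_s,V,I,u)$.

On the limit set we also have $\delta=0$ and $\mathcal Lb=0$, so all $b_i$ and $\lambda_i$ are equal. From $s=0$ we get $\tilde\theta_i=-d_i\le0$, and $\sum w_i\tilde\theta_i=0$ then forces $\tilde\theta=0$. If the steady state is regular, some DGU has $b_i=\bar p_i=\bar\lambda$, by (13) and (4b). The limit set is then the equilibrium alone. ∎

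### B. Current Sharing

We now allow the DGUs to absorb power at steady state, as batteries do. Fix a $C^2$ function $\chi$ with $\chi(v)=v$ on $[v^-,v^+]$, $0\le\chi'\le1$ and $|\chi|\le\kappa$. The controller of DGU $i$ has the states $\theta_i$ and $\xi_i$. It consists of (9) and

$$
\begin{aligned}
\lambda_i&=\tanh\frac{\xi_i}{k_i\tau},\qquad q_i=\lambda_i\chi(\theta_i),\qquad \eta_i=\theta_i+k_i(q_i-p_i),\\
\nu_i&=\operatorname{sat}_{[v^-,v^+]}\eta_i,\qquad r_i=\theta_i-\nu_i,\qquad b_i=\frac{q_i+r_i/k_i}{\nu_i},\\
\dot\xi_i&=r_i+\tau\dot\theta_i+T_i\chi(\theta_i)\dot q_i .
\end{aligned}\tag{19}
$$

With $g_i=(1-\lambda_i^2)/(k_i\tau)$, the explicit form of the last equation is

$$
\dot\xi_i=\frac{r_i+\big(\tau+T_iq_i\chi'(\theta_i)\big)\dot\theta_i}{1-T_ig_i\chi(\theta_i)^2}.
$$

Under the tuning rule below, the denominator is at least $3/4$. The closed loop is then locally Lipschitz.

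**Theorem 2 (Global current sharing).** *Let Assumptions 1–3 hold, and let each DGU know $L_{si}$. Suppose that the steady state satisfying (4) for Objective 2 has $|\bar j_i|<1$ for all $i\in\mathcal V_s$. Let*

$$
\max\Big\{4\kappa^2\frac{T_i}{\tau},\ 9\kappa^3\tau\mu_i\Big\}\le k_i\le\frac12,\qquad i\in\mathcal V_s.\tag{20}
$$

*Then every solution of (1), (9), (19) exists for all $t\ge0$, is bounded and satisfies (3), and $(I_s,V,I,u)$ converges to that steady state. If the steady state is regular, the corresponding closed-loop equilibrium is globally asymptotically stable.*

Rule (20) can always be met, by choosing first $\tau$ and then the communication weights.

*Proof.* By (5), $|\bar\lambda|<1$, so $\bar\xi_i=k_i\tau\operatorname{artanh}\bar\lambda$ is well defined. At $(p,\theta,\xi)=(\bar p,\bar v,\bar\xi)$ we have $\eta=\bar v+k\bar v(\bar\lambda-\bar j)$. By (4b), this gives $\nu=\bar v$ and $b=\bar\lambda$, so we have a closed-loop equilibrium.

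For one DGU, define

$$
\hat\theta=\chi(\theta),\qquad \delta=b-\lambda,\qquad \omega=\tau|\dot\theta|,\qquad c=(\bar j-\bar\lambda)\tilde\nu .
$$

By (4b), $0\le c\le2\kappa$.

*Step 1: elementary bounds.* Since $\chi(\nu)=\nu$, we have $|\hat\theta-\nu|\le|r|$. From $\nu\delta=r/k+\lambda(\hat\theta-\nu)$ and $k\le1/2$, it follows that

$$
r\delta\ge\frac{r^2}{2\kappa k},\qquad |\delta|\le\frac{3\kappa|r|}{2k}.\tag{21}
$$

Differentiating $q=\lambda\hat\theta$ and using (19) gives

$$
(1-Tg\hat\theta^2)\dot q=g\hat\theta(r+\tau\dot\theta)+\lambda\chi'(\theta)\dot\theta .
$$

By (20), $T/(k\tau)\le1/(4\kappa^2)$. Therefore

$$
T|\dot q|\le\frac{4}{3}\cdot\frac{\kappa|r|+(\kappa+k)\omega}{4\kappa^2}\le\frac1\kappa\Big(\frac{|r|}3+\frac\omega2\Big).\tag{22}
$$

*Step 2: the two terms in (8).* We have $b-j=(\eta-\nu)/(k\nu)$, so $(b-j)\tilde\nu\ge0$. With $\tilde\nu=\tilde\theta-r$, this gives

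$$
\tilde\nu\tilde j\le\tilde\nu\tilde b-c=\tilde b\tilde\theta-r\tilde\lambda-r\delta-c.\tag{23}
$$

Define the $C^1$ functions

$$
A(\eta)=\int_{\bar v}^{\eta}\big(\operatorname{sat}_{[v^-,v^+]}x-\bar v\big)dx,\qquad
H(\theta)=\int_{\bar v}^{\theta}\big(\chi(x)-\bar v\big)dx,
$$

$$
B(\xi)=\int_{\bar\xi}^{\xi}\Big(\tanh\frac{x}{k\tau}-\bar\lambda\Big)dx .
$$

Since $\dot p=\dot q+(\dot\theta-\dot\eta)/k$,

$$
\bar j\tilde\nu\dot p=\frac{\bar j}{k}(\dot H-\dot A)+c\dot q+(\nu-\hat\theta)\Big(\bar\lambda\dot q+\frac{\bar j\dot\theta}{k}\Big)+\bar\lambda(\hat\theta-\bar v)\dot q.\tag{24}
$$

On the other hand, the last line of (19) gives

$$
\dot B=r\tilde\lambda+\tau(\tilde b-\delta)\dot\theta+T(q-\bar\lambda\hat\theta)\dot q.\tag{25}
$$

The last term of (25) and $T$ times the last term of (24) add up to the exact derivative $T(q-\bar\lambda\bar v)\dot q$. This is the cancellation announced in Remark 1. Accordingly, set

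$$
U_i=B-\frac T2(q-\bar\lambda\bar v)^2+\frac{T\bar j}{k}(A-H).
$$

Then (23)–(25) yield

$$
\tilde\nu\tilde j+T\bar j\tilde\nu\dot p+\dot U_i\le\tilde b\tilde\theta+\tau\tilde b\dot\theta-r\delta-\tau\delta\dot\theta+E,\tag{26}
$$

where

$$
E=c\,(T\dot q-1)+T(\nu-\hat\theta)\Big(\bar\lambda\dot q+\frac{\bar j\dot\theta}{k}\Big).
$$

*Step 3: the remainder.* Using $x-1\le x^2/4$, then (22), and finally $1\le1/(2k)$, we get

$$
\begin{aligned}
E&\le\frac\kappa2(T\dot q)^2+|r|\,T|\dot q|+\frac{|r|\omega}{4\kappa^2}\\
&\le\frac1\kappa\Big(\frac7{18}r^2+\frac{11}{12}|r|\omega+\frac18\omega^2\Big)
\le\frac1k\Big(\frac{r^2}{4\kappa}+\frac\kappa2|r|\omega+\frac{\omega^2}{16}\Big).
\end{aligned}
$$

Let

$$
U=S+S_\theta+\sum w_iU_i.\tag{27}
$$

From (8), (10), (21) and (26),

$$
\dot U\le-Q-\sum\frac{w_i}{k_i}\Big[\frac{r_i^2}{4\kappa}-2\kappa|r_i|\omega_i+\Big(\frac{k_i}{2\tau\mu_i}-\frac1{16}\Big)\omega_i^2\Big].\tag{28}
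$$

By (20), the coefficient of $\omega_i^2$ is at least $\frac92\kappa^3-\frac1{16}$, which exceeds $4\kappa^3$. Each bracket is therefore positive definite in $(r_i,\omega_i)$.

*Step 4: convergence.* The variable $q$ is bounded, and $A$ and $H$ grow at most linearly in $(p,\theta)$. The function $S+S_\theta$ is a positive definite quadratic form, and $B\to\infty$ as $|\xi|\to\infty$. Hence $U$ is radially unbounded, and all solutions are bounded and exist for all $t\ge0$.

Consider a solution along which $U$ is constant. By (28), $Q$, $r$ and $\dot\theta$ vanish along it. Lemma 2 gives $V=\bar V$, $I=\bar I$ and $j=\bar j$. Moreover, $\nu=\theta$ is constant, so $p=\nu j$ is constant. Then (2) gives $\nu=\bar v$, and so $p=\bar p$. LaSalle's invariance principle [14] now proves the convergence of $(I_s,V,I,u)$.

Along such a solution, $\delta=0$ and $\mathcal Lb=0$, so all $b_i$ and $\lambda_i$ are equal. In the regular case some DGU is unsaturated and has $b_i=\bar j_i=\bar\lambda$. The equilibrium is then the only solution with constant $U$, and it attracts all solutions.

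Since $U$ is nonincreasing and vanishes at the equilibrium, it follows that $U\ge0$ everywhere. A solution starting where $U=0$ has constant $U$, so it is the equilibrium. Thus $U$ is positive definite, which proves stability. ∎

### C. ZIP Loads

A load with constant impedance, current and power components has the form

$$
I_{li}(V_i)=G_{li}V_i+I^\ast_{li}+\frac{P_{li}}{V_i},\qquad V_i>0 .
$$

If $P_{li}>0$, this current is unbounded near $V_i=0$ and Assumption 1 fails. Both controllers still work on an explicit region, under the load condition used in [1].

**Corollary 1 (Region of attraction).** *Replace Assumption 1 by the following: the nodes in a nonempty set $\mathcal V_P$ have ZIP loads with $G_{li},P_{li}>0$, and the other loads are locally Lipschitz and nondecreasing. Consider a regular steady state satisfying the remaining hypotheses of Theorem 1 or Theorem 2, with $\bar V_i>\sqrt{P_{li}/G_{li}}$ for $i\in\mathcal V_P$. Then the closed-loop equilibrium is asymptotically stable. With $U$ given by (17) or (27), respectively, it attracts every initial state such that*

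$$
U<\min_{i\in\mathcal V_P}\frac{C_i}{2}\Big(\bar V_i-\frac{P_{li}}{G_{li}\bar V_i}\Big)^2.\tag{29}
$$

*Proof.* The function $U$ depends on the loads only through the steady state. The same steady state is obtained with strictly increasing affine loads passing through the points $(\bar V_i,I_{li}(\bar V_i))$. By the preceding proofs, $U$ is therefore positive definite and radially unbounded.

Since $U-\frac12\tilde V^\top C\tilde V$ does not depend on $V$, we have $U\ge\frac12\tilde V^\top C\tilde V$. Hence, on each compact sublevel set allowed by (29), $V_i>P_{li}/(G_{li}\bar V_i)>0$ for $i\in\mathcal V_P$. As in [17, Proposition 5],

$$
\tilde V_i\big(I_{li}(V_i)-I_{li}(\bar V_i)\big)=\Big(G_{li}-\frac{P_{li}}{V_i\bar V_i}\Big)\tilde V_i^2,
$$

and the coefficient is positive on these sets. So the conclusions of Lemma 2 hold there.

The loads enter (18) and (28) only through $Q$. These sublevel sets are therefore positively invariant, and the convergence arguments apply in them without change. ∎

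## V. TUNING EXAMPLE AND ROLE OF THE ASSUMPTIONS

We evaluate the tuning rules for the converter data reported in [1]: $V_s=278$ V, $V_d=380$ V, $L_s=1.12$ mH and $w=30$ kW. These give $T\approx0.435$ ms. Take voltage limits of $\pm5\%$, $\tau=10$ ms and $\mu_i\le2\ \mathrm s^{-1}$. Then (12) holds for every $k_i>0.04$, and (20) holds for $0.25\le k_i\le0.5$. The duty cycles stay in $[0.22,0.31]$. The same gains are valid for any number of such converters and for any lines and capacitors.

The next three remarks explain why the main restrictions appear.

**Remark 2 (A tuning rule is needed).** Consider two identical DGUs controlled by (9), (11), joined by one line, with loads $w/V_d+G(V_i-V_d)$. Then $\bar v_i=\bar p_i=1$. Let $G\to0$ and let the line inductance tend to infinity. With $\gamma=C_iV_d^2/w$, the linearized difference mode tends to

$$
T\dot{\tilde p}=\tilde\sigma-\tilde v,\qquad \gamma\dot{\tilde v}=\tilde p-\tilde\sigma,\qquad \tilde\sigma=-\frac{N(z)}{z(\tau z+1)}\,\tilde p,
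$$

where $z$ is the Laplace variable and $N(z)=k\tau z^2+4\mu\tau z+2\mu$. Its characteristic polynomial is

$$
\gamma Tz^3(\tau z+1)+(\gamma z+1)N(z)+z(\tau z+1)=\sum_{n=0}^4\alpha_nz^n .
$$

If all roots have nonpositive real part, then $\alpha_3\alpha_2\ge\alpha_4\alpha_1$. For small $\gamma$, this fails whenever

$$
4\mu\tau>k\Big(1+\frac{(1+k)\tau}{T}\Big).
$$

The unstable root persists for small $G>0$ and large finite line inductance. For example, take $k=1$, $\tau=3T$ and $\kappa\le2$. Theorem 1 applies when $\mu\tau<1/2$, whereas some admissible microgrid is unstable when $\mu\tau>7/4$.

**Remark 3 (Power sharing while charging).** Take two equally rated DGUs with net generating loads $GV_i-J$, joined by a line of resistance $R$. Their steady state powers differ by

$$
(\bar V_1-\bar V_2)\big((G+1/R)(\bar V_1+\bar V_2)-J\big).
$$

If $J/(G+1/R)$ is slightly larger than $2V_d$, three steady states within the voltage limits share power exactly and satisfy $\bar V_1\bar V_2=V_d^2$. Without a sign condition, Objective 1 therefore need not select a unique steady state.

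**Remark 4 (Loads with negative slope).** Suppose that a load bus has $I_{li}'(\bar V_i)<0$. Increasing the inductances of its lines leaves the steady state unchanged. As these inductances tend to infinity, one eigenvalue of the linearization tends to $-I_{li}'(\bar V_i)/C_i>0$, for any fixed controller that is differentiable at the equilibrium. At load buses, the slope condition in Corollary 1 thus cannot be relaxed beyond equality without information about the lines.

## VI. CONCLUSIONS

For microgrids of averaged lossless boost converters with monotone loads and a steady state within the ratings, we have proved global convergence to proportional sharing with a regulated mean voltage. Sharing is exact among the DGUs that are not at a voltage limit. The power sharing scheme requires generating operation above an arbitrarily small threshold. The current sharing scheme allows both directions of power flow and requires the converter inductances. Both use only inductor current measurements, respect the duty cycle limits, and are tuned without knowledge of the lines or loads.

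The voltage limits are guaranteed at the DGUs at steady state, not during transients, and the result for constant power components is regional. Uncertain source voltages, communication delays and experimental validation are not addressed here.
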